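\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\wH}{\omega^{\textnormal{H}}}

\title[A Short Proof of Duality for Codes with Locality]{A Short Proof of the Duality Theorem\\ for Linear Codes with Locality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the MacWilliams-type identity of Gruica, Jany and Ravagnani, which uses the dual of a non-degenerate linear code to count the codewords of a given weight that are non-zero in a given coordinate. We compare two multilinear polynomials at the points of $\{0,1\}^n$, where they agree by the rank--nullity theorem, and then read off coefficients. The proof uses no characters, no inversion formula, and no previously established MacWilliams identity. It also gives a compact formula that holds for every linear code over a finite field.
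\end{abstract}

\maketitle

\section{Introduction}

When a server of a distributed storage system fails, its content should be recoverable from a few other servers. Locally recoverable codes~\cite{gopalan} model this requirement. For a linear code $\mC \le \F_q^n$, a coordinate $j$ can be recovered from at most $r$ others exactly when some dual codeword of weight at most $r+1$ is non-zero at $j$.

This led Gruica, Jany and Ravagnani~\cite{gjr} to study the number $W_i^j(\mC)$ of codewords of weight $i$ that are non-zero at $j$. Their main theorem expresses these numbers, for a non-degenerate linear code, through the corresponding numbers of the dual. It supplies the constraints of their LP bound, which has since been strengthened in~\cite{lwx,kx}.

We know of three routes to the theorem. The original proof~\cite{gjr} applies the classical MacWilliams identities to $\mC$ and to a subcode, and then finds the weight distribution of the dual of that subcode by a count with four cases. The extended version~\cite[Section~3]{gjr2} proves a more general identity by two inclusion--exclusion arguments, a computation of binomial moments, and binomial inversion. Finally, following an observation of Grassl, \cite[Remark~4.6]{gjr2} reports a derivation from the MacWilliams identities for split weight enumerators~\cite{simonis}. A proof of the split identities by character sums, applied with $\{j\}$ as one of the blocks, is given by Kang and Xiong~\cite[Lemma~II.3 and Proposition~IV.2]{kx}.

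In this paper we prove the theorem from the definitions in about a page. With one variable for each coordinate, the MacWilliams identity has degree at most one in every variable, so it only has to be checked on $\{0,1\}^n$. At such a point its two sides count, up to powers of $q$, the left and the right kernel of one matrix (Lemma~\ref{lem:main}). The duality theorem is the part of this identity that involves the $j$th variable (Theorem~\ref{thm:main}).

Our contribution is the proof, and its ingredients are classical. The statement of Lemma~\ref{lem:main} is the known identity for the support enumerator; see~\cite{simonis,britz}, and~\cite{tebbi} for its use in distributed storage. The rank count underlies the combinatorial proofs of the MacWilliams identities~\cite{macwilliams,greene} and is also the starting point of~\cite[Proposition~3.5]{gjr2}. Treating coordinate $j$ as a separate block is the split enumerator idea mentioned above. What we add is the use of interpolation on $\{0,1\}^n$, a standard device, in place of the character sums and inversions. As a proof of Lemma~\ref{lem:main} this may be folklore, although we know no reference for it.

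\section{Preliminaries}

Fix a prime power $q$ and an integer $n \ge 2$, and let $[n]=\{1,\dots,n\}$. A binomial coefficient $\binom{a}{b}$ is zero unless $0 \le b \le a$.

\begin{definition}
A \emph{code} is a linear subspace $\mC \le \F_q^n$, and its \emph{dual} $\mC^\perp$ is its orthogonal space for the standard inner product. A vector $x$ has \emph{support} $\sigma(x)=\{\ell \mid x_\ell \ne 0\}$ and \emph{weight} $\wH(x)=|\sigma(x)|$. A code is \emph{non-degenerate} if the supports of its codewords cover $[n]$.
\end{definition}

\begin{notation}
As in~\cite{gjr,gjr2}, for a code $\mC$, a set $S \subseteq [n]$ and an integer $i \ge 0$ we put
$$W_i^S(\mC)=|\{x \in \mC \mid \wH(x)=i, \ S \subseteq \sigma(x)\}|.$$
We write $W_i(\mC)$ when $S=\emptyset$ and $W_i^j(\mC)$ when $S=\{j\}$.
\end{notation}

The duality theorem is stated with the \emph{Krawtchouk coefficients}
$$K_{i,s,q}=\sum_{t=0}^i \binom{n-t}{i-t}\binom{n-s}{t}(-1)^{i-t}q^t, \qquad 0 \le i,s \le n.$$
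Let $z$ be a variable and put $u=1+(q-1)z$ and $v=1-z$, so that $u=v+qz$. The binomial theorem gives the usual generating function
\begin{equation}\label{eq:kraw}
u^{n-s}v^s=\sum_{t=0}^{n}\binom{n-s}{t}(qz)^t(1-z)^{n-t}=\sum_{i=0}^n K_{i,s,q}\,z^i.
\end{equation}

\section{A Proof of the Duality Theorem}\label{sec:dual}

Define $\varepsilon:\F_q \to \Z$ by $\varepsilon(0)=q-1$ and $\varepsilon(\alpha)=-1$ for $\alpha \ne 0$.

\begin{lemma}\label{lem:main}
For every code $\mC \le \F_q^n$, the following holds in $\Z[z_1,\dots,z_n]$:
\begin{equation}\label{eq:multi}
|\mC^\perp| \sum_{x \in \mC}\ \prod_{\ell \in \sigma(x)} z_\ell
=\sum_{y \in \mC^\perp}\ \prod_{\ell=1}^n \bigl(1+\varepsilon(y_\ell)z_\ell\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Both sides have degree at most one in each variable. Interpolating in one variable at a time, we see that it suffices to compare them at the indicator vector of each set $T \subseteq [n]$. There the product on the left is $1$ if $x$ vanishes outside $T$, and $0$ otherwise. The product on the right is $q^{|T|}$ if $y$ vanishes on $T$, and $0$ otherwise.

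Take a $k \times n$ matrix whose rows form a basis of $\mC$, and delete the columns indexed by~$T$. Let $\rho$ be the rank of the remaining matrix. The words $x \in \mC$ vanishing outside $T$ correspond bijectively to the vectors of its left kernel, and the words $y \in \mC^\perp$ vanishing on $T$ to those of its right kernel. Hence the two sides are $q^{n-k}q^{k-\rho}$ and $q^{|T|}q^{n-|T|-\rho}$, and both equal $q^{n-\rho}$.
\end{proof}

Formula~\eqref{eq:gjr} below is the main theorem of~\cite{gjr}, term for term.

\begin{theorem}\label{thm:main}
Let $\mC \le \F_q^n$ be a code and let $1 \le i,j \le n$. Put $a_0=1$, $b_0=b_{n+1}=0$, and
$$a_s=\sum_{t=1}^n \frac{W_s^t(\mC^\perp)}{s}, \qquad b_s=W_s^j(\mC^\perp) \qquad \text{for } 1 \le s \le n.$$
For $0 \le s \le n$ let $c_s=(q-1)(a_s-b_s)-b_{s+1}$. Then
\begin{equation}\label{eq:compact}
W_i^j(\mC)=\frac{1}{q\,|\mC^\perp|}\sum_{s=0}^{n-1} c_s\,\bigl(K_{i,s,q}-K_{i,s+1,q}\bigr).
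\end{equation}
If $\mC$ is non-degenerate, this reads
\begin{multline}\label{eq:gjr}
W_i^j(\mC)=\frac{1}{|\mC^\perp|}\Bigg(K_{i,0,q}\Bigl(1-\frac1q\Bigr)-\frac{K_{i,1,q}}{q}\,(q-1+b_2)\\
+\sum_{s=2}^n K_{i,s,q}\Bigl[a_s-\frac1q\Bigl((q-1)(a_{s-1}-b_{s-1})+a_s+b_{s+1}+(q-2)b_s\Bigr)\Bigr]\Bigg).
\end{multline}
\end{theorem}

\begin{proof}
In~\eqref{eq:multi}, keep the monomials divisible by $z_j$, and then set every variable equal to $z$. The left side becomes $|\mC^\perp|\sum_i W_i^j(\mC)z^i$. On the right, a word $y$ with exactly $s$ non-zero entries outside coordinate $j$, where $0 \le s \le n-1$, contributes
$$\varepsilon(y_j)\,z\,u^{n-1-s}v^s=\frac{\varepsilon(y_j)}{q}\,\bigl(u^{n-s}v^s-u^{n-s-1}v^{s+1}\bigr),$$
because $qz=u-v$. We have $a_s=W_s(\mC^\perp)$, since $\sum_t W_s^t(\mC^\perp)$ counts each word of weight $s$ exactly $s$ times. So $a_s-b_s$ of these words $y$ have $y_j=0$, and $b_{s+1}$ of them have $y_j \ne 0$. Their values $\varepsilon(y_j)$ add up to $c_s$. By~\eqref{eq:kraw}, comparing coefficients of $z^i$ gives~\eqref{eq:compact}.

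Since $a_n=b_n$, we have $c_n=0$, and the sum in~\eqref{eq:compact} equals
$$c_0K_{i,0,q}+\sum_{s=1}^n (c_s-c_{s-1})K_{i,s,q}.$$
If $\mC$ is non-degenerate, then $\mC^\perp$ has no word of weight one, so $a_1=b_1=0$. Thus $c_0=q-1$ and $c_1-c_0=-(q-1+b_2)$. For $s \ge 2$, the difference
$$c_s-c_{s-1}=(q-1)a_s-(q-1)(a_{s-1}-b_{s-1})-b_{s+1}-(q-2)b_s$$
is $q$ times the square bracket in~\eqref{eq:gjr}.
\end{proof}

\begin{remark}
The proof explains the shape of~\eqref{eq:gjr}: the long bracket is a difference of two consecutive terms of the sequence $c_s/q$. Non-degeneracy of $\mC$ serves only to simplify the first two terms, and nothing is required of $\mC^\perp$ beyond that.
\end{remark}

\section{Applications}

The proof of Theorem~\ref{thm:main} is complete and does not depend on this section. Here we show that the identities behind the three earlier routes can be read off from~\eqref{eq:multi} in the same way.

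\subsection{The Classical and the Split Identities}

Setting every variable in~\eqref{eq:multi} equal to~$z$ and using~\eqref{eq:kraw} gives
$$|\mC^\perp|\,W_i(\mC)=\sum_{s=0}^n K_{i,s,q}\,W_s(\mC^\perp).$$
These are the MacWilliams identities, which the proof in~\cite{gjr} takes as given. Using one variable for each block of a partition of $[n]$ gives the split identities of~\cite{simonis} in polynomial form.

\subsection{Supports Containing a Given Set}

We also recover~\cite[Theorem~3.8]{gjr2}, without binomial moments or their inversion.

\begin{corollary}\label{cor:sets}
Let $\mC \le \F_q^n$ be a code, let $S \subseteq [n]$ have size $m$, and let $0 \le i \le n$. Then
\begin{multline*}
W_i^S(\mC)=\frac{1}{|\mC^\perp|}\sum_{t=m}^n\ \sum_{s=0}^n\ \sum_{B \subseteq D \subseteq S}(-1)^{i-t+|D|}\,q^{t-m}(q-1)^{m-|B|}\\
\cdot\binom{n-t}{i-t}\binom{n-m-s+|B|}{t-m}W_s^D(\mC^\perp).
\end{multline*}
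\end{corollary}

\begin{proof}
In~\eqref{eq:multi}, keep the monomials divisible by $\prod_{\ell \in S}z_\ell$, and set every variable equal to $z$. The left side becomes $|\mC^\perp|\sum_i W_i^S(\mC)z^i$. A word $y \in \mC^\perp$ of weight $s$ with $\sigma(y) \cap S=B$ contributes $(-1)^{|B|}(q-1)^{m-|B|}$ times
$$z^m(v+qz)^{n-m-s+|B|}\,v^{s-|B|}=\sum_{t=m}^n\binom{n-m-s+|B|}{t-m}q^{t-m}z^t(1-z)^{n-t}.$$
By inclusion--exclusion, the number of such words is $\sum_{D}(-1)^{|D|-|B|}W_s^D(\mC^\perp)$, where $D$ runs over the sets with $B \subseteq D \subseteq S$. In particular, this sum is zero for the pairs $(s,B)$ that do not occur. Now take the coefficient of $z^i$ and sum over $s$ and $B$.
\end{proof}

\section{Discussion and Future Work}

The only fact about dual codes used in Section~\ref{sec:dual} is that the rank of a matrix determines the sizes of its two kernels. The proof in~\cite{gjr2} sums this fact over all sets $T$ of a given size and must later undo the summation. With one variable for each coordinate the sets stay separate, so there is nothing to invert. Compared with a proof by Fourier analysis, we need no character of $\F_q$, no orthogonality relation, and no computation of a transform.

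The argument relies on linearity. In particular, it does not give the positivity constraints for non-linear codes that~\cite{lwx,kx} obtain from character sums. On the other hand, \eqref{eq:multi} retains the full supports of the codewords. Selecting other families of monomials may therefore give useful LP constraints for linear codes whose recovery sets overlap in a prescribed way.

\end{document}
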